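# Projected Momentum for Pose Graph Optimization Accelerates with Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated generalized proximal methods of Fan and Murphey for pose graph optimization (PGO) extrapolate rotations as ordinary matrices and then project them back to the group. We ask whether this retains Nesterov's square-root acceleration where the objective is convex in the rotation angles, and show that it does not. For planar rotation averaging on any graph with spectral gap $\lambda$, Nesterov's schedule halves the optimality gap in $O(\lambda^{-1/2}+(\delta/\lambda)^{2/3})$ iterations, as long as the residuals stay below a small $\delta$. On odometry chains we remove the condition on the iterates and prove a matching lower bound for all momentum coefficients in $[0,1]$, and hence for every restart rule. On a chain of $n$ poses the accelerated method takes $\Theta(n^{4/3})$ iterations, the unaccelerated method takes $\Omega(n^2)$, and extrapolation in angles takes $O(n)$. The cause is a cubic friction created by the projection.

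## 1 Introduction

Pose graph optimization (PGO) recovers poses at the vertices of a graph from relative measurements on its edges. It is the standard back end of simultaneous localization and mapping, and it contains rotation averaging and phase synchronization as special cases.

Second-order solvers such as SE-Sync [3] need global linear solves, so distributed systems tend to use first-order methods [1,2,4]. Fan and Murphey [1] majorize the objective by a quadratic that separates over the poses. Since the resulting step uses only the Euclidean gradient, they can apply Nesterov's extrapolation [5] in the ambient matrix space. They observe large speed-ups, and they anticipate that the behaviour of Nesterov's method on convex problems carries over. The same device drives their later distributed methods [2]. To our knowledge, the guarantees proved for these accelerated methods are no stronger than those for the unaccelerated ones.

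Related work does not determine the rate either. The analyses of the generalized power method in [6,7] have no momentum. For unit-modulus least squares, Vu, Raich and Fu [8] find the local rate of projected gradient descent and propose an accelerated variant. Zheng and Chen [9] accelerate alternating projections in a neighbourhood of the solution set. Riemannian accelerated methods [10,11] extrapolate along geodesics and are different algorithms. Negative intrinsic curvature is known to obstruct acceleration [12], but $SO(2)^n$ is flat.

In this paper, we ask how much acceleration survives the projection, and we answer the question for planar rotations. Let $1/\lambda$ denote the condition number and $\delta$ the size of the residuals. The answer is the time scale

$$\lambda^{-1/2}+(\delta/\lambda)^{2/3}.$$

We prove it as an upper bound on every graph while the residuals remain small, and as an unconditional upper and lower bound on odometry chains. If the initial objective is below a small multiple of the least edge weight, we obtain the full rate $\lambda^{-1/2}$ unconditionally on every graph. To our knowledge, these are the first non-asymptotic accelerated rates for the methods of [1], and the first proof that the curvature of the embedding alone changes the exponent of Nesterov's method. The lower bound is a worst-case bound for PGO in dimensions two and three. The upper bounds cover planar rotation averaging and planar PGO on trees, but not general PGO.

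Several ingredients have precedents. Numerical damping of rotational motion is well known in computer animation [13]. The damping that Nesterov's look-ahead gradient provides is explained in [14]. Our Lyapunov function follows the perturbed energy method for damped waves [15], differentiated energy estimates are standard for such equations [16], and our $\ell^4$ Poincaré inequality is obtained by Matoušek's argument [17].

Sections 2 and 3 fix the notation and the iteration. Section 4 identifies the friction. Section 5 gives the upper bounds, Section 6 gives the matching lower bound, and Section 7 concludes. Proofs are collected in the appendix.

## 2 Notation

The graph $(\mathcal V,\mathcal E)$ is connected and has $n\ge 2$ vertices. Each edge has an orientation and a weight $\kappa_{ij}=\kappa_{ji}>0$. We set $\kappa_i=\sum_j\kappa_{ij}$ and $\kappa_{\min}=\min_{\mathcal E}\kappa_{ij}$. Each vertex has a mass $\gamma_i\ge2\kappa_i$, specified in Section 3.

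Inner products and $\ell^p$ norms with $p<\infty$ are weighted by $\gamma_i$ for vertex functions and by $\kappa_{ij}$ for edge functions, and $\|\cdot\|=\|\cdot\|_2$. Products and powers of functions are pointwise. With $(Da)_{ij}=a_j-a_i$, we have $\|Da\|\le\|a\|$. A vertex function is *centred* if $\sum_i\gamma_ia_i=0$, and

$$\lambda=\min\{\|Da\|^2/\|a\|^2: a\ne0\text{ centred}\}\in(0,1].$$

For a function $b$ of ordered adjacent pairs, $A_i[b]=\gamma_i^{-1}\sum_j\kappa_{ij}b_{ij}$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute except in Section 6 and its proofs.

## 3 Problem Formulation

PGO minimizes

$$F(X)=\frac12\sum_{(i,j)\in\mathcal E}\Big(\kappa_{ij}\|R_i\tilde R_{ij}-R_j\|_F^2+\tau_{ij}|R_i\tilde t_{ij}+t_i-t_j|^2\Big)$$

over $X=(t_i,R_i)_{i\in\mathcal V}\in SE(d)^n$. The methods of [1] form

$$Y^k=X^k+\beta_k(X^k-X^{k-1}),\qquad X^{-1}=X^0,$$

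and minimize a separable majorant of $F$ built at $Y^k$, with a proximal weight $\alpha\ge0$. We call any sequence $\beta_k\in[0,1]$ a *schedule*.

- GPM-PGO uses $\beta_k=0$.
- NAG-PGO uses *Nesterov's schedule* $\beta_k=(\omega_k-1)/\omega_{k+1}$, where $\omega_0=1$ and $\omega_{k+1}=(1+\sqrt{1+4\omega_k^2})/2$.
- AGPM-PGO runs blocks of NAG-PGO. It replaces a rejected block by GPM-PGO steps and then resets the momentum.

The starred versions, such as NAG-PGO\*, choose the translations optimally after each rotation update.

Every point that AGPM-PGO or AGPM-PGO\* computes in its first $k$ proximal steps, accepted or not, is reached in at most $k$ steps under some schedule. A lower bound for all schedules therefore covers all six methods.

For $d=2$, write $R_i$ and $\tilde R_{ij}$ as $z_i=\mathrm e^{\mathrm ix_i}$ and $\mathrm e^{\mathrm i\tilde x_{ij}}$, with $\tilde x_{ji}=-\tilde x_{ij}$. Define

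$$q_{ij}(x)=x_j-x_i-\tilde x_{ij},\qquad f(x)=\sum_{(i,j)\in\mathcal E}\kappa_{ij}\big(1-\cos q_{ij}(x)\big).$$

The representatives $\tilde x_{ij}$ are chosen so that $|q_{ij}(x^0)|\le\pi$.

**Proposition 1.** *Let $d=2$, and suppose that either*

*(a) all $\tilde t_{ij}$ and all initial translations vanish, or*

*(b) the graph is a tree and a starred method is used.*

*Then $F(X^k)=2f(x^k)$, and there are masses $\gamma_i\ge\alpha+2\kappa_i$, with equality in case (a), such that $z_i^{k+1}$ is the phase of*

$$(\gamma_i-\kappa_i)\zeta_i+\sum_j\kappa_{ij}\mathrm e^{-\mathrm i\tilde x_{ij}}\zeta_j,\qquad \zeta=z^k+\beta_k(z^k-z^{k-1}).\tag{1}$$

*Proof.* See Appendix A.1.

We study (1) with arbitrary masses $\gamma_i\ge2\kappa_i$. For $\delta<\pi/2$, the function $f$ is convex on the polyhedron $\mathcal C_\delta=\{x:\|q(x)\|_\infty\le\delta\}$, where

$$\cos\delta\,\|Da\|^2\le\nabla^2f(x)[a,a]\le\|Da\|^2.\tag{2}$$

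Thus, modulo a common rotation, $f$ is $1$-smooth and $(\lambda\cos\delta)$-strongly convex there. The measurements need not be consistent.

## 4 The Friction of Projected Momentum

In this section, we rewrite (1) in angles and bound how fast the angles can move. Define $\rho_\beta\ge1$ and $|h_\beta|<\pi/2$ by

$$1+\beta-\beta\mathrm e^{-\mathrm i\phi}=\rho_\beta(\phi)\,\mathrm e^{\mathrm ih_\beta(\phi)}.$$

With $v^k=x^k-x^{k-1}$, $v^0=0$ and $\rho_i=\rho_{\beta_k}(v_i^k)$, iteration (1) becomes

$$\begin{aligned}
u^k&=h_{\beta_k}(v^k),\qquad y^k=x^k+u^k,\qquad x^{k+1}=y^k+s^k,\\
s_i^k&=\arg\Big(1+A_i\Big[\frac{\rho_j}{\rho_i}\mathrm e^{\mathrm iq_{ij}(y^k)}-1\Big]\Big).
\end{aligned}\tag{3}$$

We use (3), with the principal argument, to define the real lifts $x^k$.

Nesterov's method in angles would have $u=\beta v$. Here, even with full momentum,

$$h_1(\phi)=\phi-\phi^3+O(\phi^5).$$

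A pose driven by a small gradient $g$ should therefore reach a terminal speed of order $g^{1/3}$. The following theorem makes this speed limit precise.

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for every schedule, if $x^0,\dots,x^{k-1}\in\mathcal C_{\delta_0}$, then*

*(a) $f(x^k)\le f(x^0)$ and $\|x^k-x^0\|\le Ck\,f(x^0)^{1/2}$;*

*(b) $\|x^k-x^0\|_4\le Ck^{3/4}f(x^0)^{1/4}$;*

*(c) $\|x^k-x^0\|\le Ck^{1/2}f(x^0)^{1/2}$ if all $\beta_j=0$.*

*Proof.* See Appendix A.2.

## 5 Accelerated Rates on General Graphs

In this section, we show that the friction costs at most $(\delta/\lambda)^{2/3}$ iterations, up to a constant.

Let $\delta\le\delta_0$ and let $x^*\in\mathcal C_\delta$ be a critical point of $f$. By (2), it minimizes $f$ on $\mathcal C_\delta$. Put $\Delta_k=f(x^k)-f(x^*)$ and

$$T=\lambda^{-1/2}+\min\Big\{(\delta/\lambda)^{2/3},\ \lambda^{-1/2}(\Delta_0/\kappa_{\min})^{1/3}\Big\}.\tag{4}$$

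**Theorem 2.** *There is an absolute constant $c_0>0$ with the following properties.*

*(a) Under Nesterov's schedule, if $k\ge1$ and $x^0,\dots,x^k\in\mathcal C_\delta$, then $\Delta_k\le C\Delta_0T^2/k^2$.*

*(b) Under the constant schedule $\beta=1-2c_0/T$, if $x^0,\dots,x^k\in\mathcal C_\delta$, then $\Delta_k\le2\Delta_0\mathrm e^{-c_0k/T}$.*

*(c) If $f(x^0)\le c\,\kappa_{\min}$, then $\mathcal C_{\delta_0}$ contains a critical point and all iterates of every schedule, and $T\le2\lambda^{-1/2}$.*

*Proof.* See Appendix A.3.

For comparison, the second term in (4) is absent if one extrapolates the angles themselves. Let $\psi$ be the $C^2$ function equal to $1-\cos\phi$ on $[-1,1]$, with $\psi''=\cos1$ elsewhere. The following iteration, like (1), needs one exchange between neighbours per step:

$$y^k=x^k+\beta(x^k-x^{k-1}),\qquad x_i^{k+1}=y_i^k+A_i[\psi'(q(y^k))].\tag{5}$$

Its rate follows from the classical theory.

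**Proposition 2.** *If $x^{-1}=x^0\in\mathcal C_\delta$ and $\beta=(1-\sqrt{\lambda/2})/(1+\sqrt{\lambda/2})$, then (5) satisfies $\Delta_k\le2\Delta_0(1-\sqrt{\lambda/2})^k$.*

*Proof.* See Appendix A.4.

## 6 The Exact Complexity on Odometry Chains

In this section, we show that the exponent $2/3$ cannot be improved by any schedule.

Consider the directed path $1\to2\to\dots\to n$, $n\ge3$, with $\kappa_{ij}=\tau_{ij}=1$. The rotation measurements are arbitrary, and the translation measurements have a common length $\ell\ge0$. Proposition 1 applies to the starred methods, and to all six methods if $\ell=0$ and the translations start at zero. By Appendix A.1,

$$\gamma_2=\dots=\gamma_{n-1}=:\gamma\ge4,\qquad 2\le\gamma_i\le\bar\gamma\ \text{ for all } i,\tag{6}$$

with $\bar\gamma=\alpha+4+\ell^2$. We use only (6), and constants may now depend on $\bar\gamma$.

Here $\lambda\asymp n^{-2}$, and the global minimum is $0$. We index the edge $(i,i+1)$ by $i$, and for an edge function $w$ we set

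$$(\operatorname{div}w)_i=(w_i-w_{i-1})/\gamma_i,\qquad w_0=w_n=0.$$

### 6.1 The Invariance of Small Residuals

Theorem 1 alone does not give a lower bound. With residuals of size $\delta$, the objective is of order $\delta^2n$, which can far exceed the cost of turning one edge through a full revolution. Momentum might concentrate this energy and untwist the chain by such a shortcut. The next theorem excludes this.

**Theorem 3.** *Let $\mu^2=\|q(x^0)\|\,\|\operatorname{div}q(x^0)\|$. If $\mu\le c$, then $x^k\in\mathcal C_{C\mu}$ for every schedule and every $k$.*

*Proof.* See Appendix A.5.

### 6.2 Matching Upper and Lower Bounds

Choose the initial headings so that

$$q_i(x^0)=\delta\sin(\pi i/n),\qquad i=1,\dots,n-1.\tag{7}$$

Such an error arises from integrating a turn rate with a small, slowly varying bias.

**Theorem 4.** *Let $0<\delta\le c$, let $x^0$ satisfy (7), and put $N=n+\delta^{2/3}n^{4/3}$. Then*

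*(a) for every schedule, $f(x^k)\le\frac12f(x^0)$ implies $k\ge cN$;*

*(b) Nesterov's schedule gives $f(x^k)\le Cf(x^0)N^2/k^2$, and a suitable constant schedule gives $f(x^k)\le2f(x^0)\mathrm e^{-ck/N}$;*

*(c) without momentum, $f(x^k)\le\frac12f(x^0)$ implies $k\ge cn^2$.*

*Proof.* See Appendix A.6.

For fixed small $\delta$, the numbers of iterations needed to halve the objective are as follows.

| Method | Iterations |
|---|---|
| GPM-PGO\* | $\Omega(n^2)$ |
| NAG-PGO\* | $\Theta(n^{4/3})$ |
| AGPM-PGO\*, or any other restart rule | $\Omega(n^{4/3})$ |
| Extrapolation in angles, Eq. (5) | $O(n)$ |

The loss begins at $\delta\asymp n^{-1/2}$, where the accumulated heading error is of order $\sqrt n$ radians. It therefore concerns initial guesses with long drift. Theorem 2(c) shows that it is absent when the initial objective is small.

*Remark (loop closures).* Take the Cartesian product of the path with a connected $r$-regular graph, with unit weights, consistent rotation measurements and zero translations. If the initial error is constant on each cross-section, (1) reduces to the path iteration with all masses increased by $2r$. Hence Theorem 4 also holds on ladders and cylindrical grids of length $n$.

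*Remark (three dimensions).* With zero translations, embed each planar rotation $R$ as $R\oplus1$. The matrix to be projected is then $(R_i^{k+1}\oplus1)\operatorname{diag}(p,p,\gamma_i)$, where $p>0$ is the modulus of (1). Its projection is $R_i^{k+1}\oplus1$, so Theorem 4 also holds for these instances with $d=3$.

## 7 Conclusions

Extrapolating rotations as matrices does accelerate, but the projection adds a friction that no momentum coefficient in $[0,1]$ can cancel. For planar rotations with small residuals, the worst-case exponent of the condition number is exactly $2/3$, whereas extrapolating angles gives $1/2$. We have not proved upper bounds for $SO(3)$ or for graphs whose cycles carry translation measurements. Beyond the range of Theorem 2(c), we have proved that residuals stay small only for the chains and products of Section 6.

## A Proofs

In one-step computations we drop the index $k$ and mark $k+1$ by a superscript $+$. Thus $v^+=u+s$.

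### A.1 Proof of Proposition 1

In case (a), the translations decouple from the rotations and remain zero. In case (b), the optimal translations make every translation residual zero at each $X^k$, and by linearity also at $Y^k$. In both cases the translation terms contribute nothing to $F(X^k)$ or $\nabla F(Y^k)$. In particular, $F(X^k)=2f(x^k)$.

Let $Y_i$ be the rotation block of $Y^k$ at $i$. The update in [1, Sections 6 and 7] maximizes $\operatorname{tr}(R^\top\theta_i)$ over $R\in SO(2)$, where

$$\theta_i=Y_i\big((\alpha+2\kappa_i)I+S_i\big)-\nabla_{R_i}F(Y^k),$$

$$S_i=\sum_{j:\,i\to j}2\tau_{ij}\tilde t_{ij}\tilde t_{ij}^\top-\frac{\nu_i\nu_i^\top}{\alpha+\sum_{j\sim i}2\tau_{ij}},\qquad \nu_i=\sum_{j:\,i\to j}2\tau_{ij}\tilde t_{ij}.$$

By Cauchy–Schwarz, $S_i\succeq0$. Since $R^\top Y_i$ is a scalar multiple of a planar rotation and $S_i$ is symmetric,

$$\operatorname{tr}(R^\top Y_iS_i)=\tfrac12\operatorname{tr}(R^\top Y_i)\operatorname{tr}S_i.$$

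In complex notation the gradient is $\sum_j\kappa_{ij}(\zeta_i-\mathrm e^{-\mathrm i\tilde x_{ij}}\zeta_j)$. This gives (1) with $\gamma_i=\alpha+2\kappa_i+\frac12\operatorname{tr}S_i$. On the chain, $0\le\frac12\operatorname{tr}S_i\le\ell^2$, with the same value at all interior vertices, which gives (6). ∎

### A.2 Proof of Theorem 1

Direct computation gives

$$\rho_\beta(\phi)^2=1+2\beta(1+\beta)(1-\cos\phi),\qquad h_\beta'(\phi)=\beta\,\frac{\cos\phi-\beta(1-\cos\phi)}{\rho_\beta(\phi)^2}.$$

Hence, for $|\phi|,|\phi'|\le1$,

$$0\le h_\beta'(\phi)\le\beta\cos\phi,\quad |h_\beta(\phi)-\beta\phi|\le C|\phi|^3,\quad |\rho_\beta(\phi)-\rho_\beta(\phi')|\le C|\phi^2-\phi'^2|.\tag{A.1}$$

If $\|v\|_\infty\le1$, it follows that $|Du|\le|Dv|$, $uv\ge0$ and $|u|\le\beta|\sin v|$. Consequently

$$v^2-u^2\ge\max\{(1-\beta^2)v^2,\ v^4/4,\ (v-u)^2\}.\tag{A.2}$$

The gradient of $f$ in the weighted inner product is $g_i(x)=-A_i[\sin q(x)]$. Put

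$$m_i(x)=1-A_i[1-\cos q(x)],\qquad b_{ij}=(|v_i|+|v_j|)\,|v_j-v_i|,$$

and let $s^\circ=\arg(m(y)-\mathrm ig(y))$. This is the step in (3) with all ratios $\rho_j/\rho_i$ replaced by $1$.

**Lemma 1.** *If $\delta\le\delta_0$ and $x^0,\dots,x^k\in\mathcal C_\delta$, then $y,x^+\in\mathcal C_{C\delta}$, $|s|\le C\delta$ and $|v|,|v^+|\le1$. Moreover,*

$$|s-s^\circ|\le C\delta A[b],\qquad m(y)s=-g(y)+e,\qquad |e|\le C|s|^3+C\delta A[b].\tag{A.3}$$

*Proof.* Assume inductively that $|v|\le1$. Since $|Du|\le|Dv|\le2\delta$, we have $y\in\mathcal C_{3\delta}$. By (A.1), $|\rho_j/\rho_i-1|\le Cb_{ij}\le C\delta$.

The complex numbers defining $s_i$ and $s_i^\circ$ thus have real parts at least $1/2$ and imaginary parts $O(\delta)$. Their real parts differ by at most $CA_i[b]$, and their imaginary parts by at most $C\delta A_i[b]$. This bounds $s$ and $s-s^\circ$, and shows that $x^+\in\mathcal C_{C\delta}$. The bound on $e$ follows from $m(y)\tan s^\circ=-g(y)$. Finally, $|v^+|\le\sin1+C\delta\le1$. ∎

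We take $\delta_0$ so small that the polyhedra in Lemma 1 lie in $\mathcal C_{0.1}$. There $\cos q\ge0.99$ and $0.99\le m\le1$. Jensen's and Hölder's inequalities give

$$\|A[b]\|_{4/3}\le C\|v\|_4\|Dv\|,\qquad \|m(x')-m(x'')\|\le C\delta\|D(x'-x'')\|\tag{A.4}$$

for $x',x''\in\{x,y,x^+\}$. Define

$$W_k=\|Dv^k\|^2+\|v^k\|_4^4,\qquad U_k=W_k+W_{k+1}+\|s^k\|^2.$$

**Lemma 2.** *Let $c_1=1/1200$ and*

$$E_k=f(x^k)+\tfrac12\langle m(x^k),(v^k)^2\rangle-\tfrac{c_1}2W_k.$$

*Under the assumptions of Lemma 1,*

$$0.49\|v^j\|^2\le E_j-f(x^j)\le0.5\|v^j\|^2\qquad(j\le k+1),\tag{A.5}$$

$$E_{k+1}\le E_k-0.49(1-\beta_k^2)\|v^k\|^2-cU_k.\tag{A.6}$$

*Proof.* Since $W_j\le2\|v^j\|^2$, (A.5) is immediate. Expanding $f$ about $y$ and using (2),

$$f(x^+)-f(x)\le\langle g(y),v^+\rangle+\tfrac12\|Ds\|^2-\tfrac13\|Du\|^2.$$

Insert (A.3) and the identity $2sv^+=(v^+)^2-u^2+s^2$. With $E^\circ=E+\frac{c_1}2W$ and $Z=\|s\|^2-\|Ds\|^2\ge0$, we obtain

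$$E^{\circ+}-E^\circ\le-\tfrac12\langle m(x),v^2-u^2\rangle-\tfrac13\|Du\|^2-\tfrac12Z+\mathcal R,$$

where

$$\mathcal R=\langle e,v^+\rangle+\tfrac12\langle1-m(y),s^2\rangle+\tfrac12\langle m(x^+)-m(y),(v^+)^2\rangle+\tfrac12\langle m(y)-m(x),u^2\rangle.$$

Since $\|Ds\|\le\|Dv\|+\|Dv^+\|$, we have $\|s\|^2\le Z+2W+2W^+$. Lemma 1 and (A.4) then give

$$\begin{aligned}
\mathcal R&\le C\delta\big(\|s\|^2+\|Dv\|\|v\|_4\|v^+\|_4+\|Ds\|\|v^+\|_4^2+\|Dv\|\|v\|_4^2\big)\\
&\le C\delta(Z+W+W^+).
\end{aligned}$$

Let $B=\|v\|^2-\|u\|^2$. By (A.2),

$$W\le2\|Du\|^2+2\|v-u\|^2+4B\le2\|Du\|^2+6B.$$

Hence $\frac12\langle m(x),v^2-u^2\rangle+\frac13\|Du\|^2\ge0.49B+c_1W$, and therefore

$$E^+-E\le-0.49B-(\tfrac{c_1}2-C\delta)(W+W^+)-(\tfrac12-C\delta)Z.$$

For small $\delta_0$ this implies (A.6), because $B\ge(1-\beta^2)\|v\|^2$. ∎

To prove the theorem, note that $E_0=f(x^0)$. By Lemma 2,

$$f(x^j)+0.49\|v^j\|^2\le f(x^0)\quad(j\le k),\qquad \sum_{j<k}U_j\le Cf(x^0).\tag{A.7}$$

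The first inequality gives (a). For (b), Hölder's inequality gives

$$\|x^k-x^0\|_4\le k^{3/4}\Big(\sum_{j=1}^k\|v^j\|_4^4\Big)^{1/4}\le Ck^{3/4}f(x^0)^{1/4}.$$

For (c), we have $v^{j+1}=s^j$, and we apply Cauchy–Schwarz in the same way. ∎

### A.3 Proof of Theorem 2

**Proof of (a) and (b).** Let $\xi^k$ be $x^k-x^*$ minus its weighted mean. By (2),

$$0.99\|D\xi\|^2\le2\Delta\le\|D\xi\|^2,\qquad \langle g(x),\xi\rangle\ge1.98\Delta.\tag{A.8}$$

We first show that

$$\|\xi\|_4^4\le5T^3\|D\xi\|^2.\tag{A.9}$$

Let $M=\sum_i\gamma_i$. Since $|D\xi|\le2\delta$, we have $\|D(\xi^2)\|^2\le4\delta^2\|\xi\|^2$ and $\|D\xi\|^2\le\delta^2M$. Apply the definition of $\lambda$ to the centred part of $\xi^2$, and then to $\xi$:

$$\|\xi\|_4^4\le\lambda^{-1}\|D(\xi^2)\|^2+\|\xi\|^4/M\le5\delta^2\lambda^{-2}\|D\xi\|^2.$$

On the other hand, $\xi$ vanishes or takes both signs. Summing the increments of $\xi|\xi|$ along a path gives

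$$\kappa_{\min}\|\xi\|_\infty^2\le\sum_{\mathcal E}\kappa_{ij}(|\xi_i|+|\xi_j|)|\xi_j-\xi_i|\le\|\xi\|\|D\xi\|.$$

Theorem 1(a) and (A.8) give $\|D\xi\|^2\le3\Delta_0$, so

$$\|\xi\|_4^4\le\|\xi\|_\infty^2\|\xi\|^2\le3(\Delta_0/\kappa_{\min})\lambda^{-3/2}\|D\xi\|^2.$$

The two bounds prove (A.9).

Now put $\bar E=E-f(x^*)$, $\eta=1-\beta$, $p=m(x)v$ and $I=\langle p,\xi\rangle$. By (A.5) and (A.8),

$$|I|\le\lambda^{-1/2}\|v\|\|D\xi\|\le CT\bar E.\tag{A.10}$$

By (A.3), $p^+-p=-g(y)-\eta p+r$, where

$$r=e+(m(x^+)-m(y))v^++(m(y)-m(x))u+m(x)(u-\beta v).$$

From (A.1), (A.3), (A.4) and $|s|\le|v|+|v^+|$, we get $\|r\|_{4/3}\le CU^{3/4}$.

We have $I^+-I=\langle p^+-p,\xi\rangle+\langle p^+,\xi^+-\xi\rangle$, in which

$$\langle p^+,\xi^+-\xi\rangle\le\|v^+\|^2\le1.01\|v\|^2+101\|s\|^2,$$

$$-\langle g(y),\xi\rangle\le-1.98\Delta+\|Du\|\|D\xi\|\le-1.97\Delta+CU.$$

Bounding $\langle r,\xi\rangle$ by Hölder's inequality and (A.9), we obtain

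$$I^+-I\le1.01\|v\|^2-1.97\Delta+CU+C\eta T\bar E+CU^{3/4}(T^3\bar E)^{1/4}.\tag{A.11}$$

Suppose that, for $k\ge k_0$, numbers $\epsilon_k$ satisfy

$$0<\epsilon_k\le c_0/T,\qquad 0\le\epsilon_k-\epsilon_{k+1}\le\epsilon_k^2,\qquad 1.9\epsilon_k\le\eta_k\le2.1\epsilon_k.\tag{A.12}$$

Define $L_k=\bar E_k+\epsilon_kI_k$. By (A.10), $|L_k-\bar E_k|\le Cc_0\bar E_k$. For small $c_0$ we also have

$$0.49(1-\beta^2)\ge1.85\epsilon,\qquad |(\epsilon-\epsilon^+)I^+|\le Cc_0\epsilon\bar E.$$

With $c$ the constant in (A.6), Young's inequality and $\epsilon\le c_0$ give

$$C\epsilon U+C\epsilon U^{3/4}(T^3\bar E)^{1/4}\le cU+C\epsilon^4T^3\bar E\le cU+Cc_0\epsilon\bar E.$$

Adding (A.6) to $\epsilon$ times (A.11), and fixing $c_0$ small enough, we find

$$\begin{aligned}
L^+-L&\le-\epsilon\big(0.84\|v\|^2+1.97\Delta\big)+Cc_0\epsilon\bar E\\
&\le-(1.68-Cc_0)\epsilon\bar E\le-\tfrac32\epsilon L.
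\end{aligned}\tag{A.13}$$

We may also assume that $\frac12\bar E_k\le L_k\le2\bar E_k$.

For (b), take $\epsilon_k=c_0/T$ and $k_0=0$. Then $L_0=\Delta_0$, and (A.13) gives the claim.

For (a), $\omega_{k+1}-\omega_k\to\frac12$, so $k\eta_k=k(\omega_{k+1}-\omega_k+1)/\omega_{k+1}\to3$. Thus $\epsilon_k=3/(2k)$ satisfies (A.12) with $k_0=\lceil CT\rceil$. For $k\ge k_0$,

$$L_{k+1}\le(1-2/k)L_k\le\Big(\frac k{k+1}\Big)^2L_k,$$

and hence $\Delta_k\le4\Delta_0(k_0/k)^2$. For $k<k_0$, this bound follows from $\Delta_k\le\Delta_0$.

**Proof of (c).** Suppose $f(x^0)\le\kappa_{\min}(1-\cos(\delta_0/2))$. Every point of $\mathcal C_\pi$ with $f\le f(x^0)$ then lies in $\mathcal C_{\delta_0/2}$. By induction, Lemma 1 and Theorem 1(a) show that all iterates lie there.

The set $\mathcal C_{\delta_0}$ is compact modulo constants, so $f$ has a minimizer on it. This minimizer lies in $\mathcal C_{\delta_0/2}$ and is therefore critical. Finally, $\Delta_0\le\kappa_{\min}$, so (4) gives $T\le2\lambda^{-1/2}$. ∎

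### A.4 Proof of Proposition 2

The function $\bar f=\sum_{\mathcal E}\kappa_{ij}\psi(q_{ij})$ satisfies $\bar f\ge f$, with equality on $\mathcal C_1$. Iteration (5) preserves the weighted mean of $x$. On the corresponding affine space, $\bar f$ is $1$-smooth and $(\lambda/2)$-strongly convex, and its minimizer is a shift of $x^*$. Iteration (5) is Nesterov's constant-momentum method for $\bar f$, so by [5, Section 2.2],

$$\bar f(x^k)-\bar f(x^*)\le\big(1-\sqrt{\lambda/2}\big)^k\Big(\Delta_0+\frac\lambda4\|\xi^0\|^2\Big).$$

Strong convexity gives $\frac\lambda4\|\xi^0\|^2\le\Delta_0$. ∎

### A.5 Proof of Theorem 3

We have $\langle a,\operatorname{div}w\rangle=-\langle Da,w\rangle$, and hence $\|\operatorname{div}w\|\le\|w\|$. Summing the increments of $w^2$ from $w_0=0$ gives

$$\|w\|_\infty^2\le C\|w\|\,\|\operatorname{div}w\|.\tag{A.14}$$

In particular, $x^0\in\mathcal C_{C\mu}$. Let $\delta\le\delta_0$ be a small constant depending only on $\bar\gamma$. In Steps 1–4, assume that $x^0,\dots,x^k\in\mathcal C_\delta$.

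**Step 1: the update is nearly a divergence.** Define

$$\sigma(\phi)=\int_0^\phi\frac{\gamma\cos r}{\gamma-2+2\cos r}\,dr,\qquad G(x)=\operatorname{div}\sigma(q(x)).$$

On the relevant range, $\frac12\le\sigma'\le1$ and $|\sigma''|\le C\delta$. Write $G$, $\hat G$ and $G^+$ for the values of $G(\cdot)$ at $x$, $y$ and $x^+$.

At an interior vertex, $s_i^\circ-\hat G_i=\Psi(q_i(y),q_{i-1}(y))$, where

$$\Psi(\phi,\phi')=\arg\big(\gamma-2+\mathrm e^{\mathrm i\phi}+\mathrm e^{-\mathrm i\phi'}\big)-\frac{\sigma(\phi)-\sigma(\phi')}\gamma.$$

This function changes sign when its arguments are exchanged. By the choice of $\sigma$, its first derivatives vanish on the diagonal. Thus $|\Psi|\le C|\phi-\phi'|^3$.

At an end vertex, $s_i^\circ$ and $\hat G_i$ are odd functions of a single residual and have the same linear term. In all cases, $|s^\circ-\hat G|\le C|\hat G|^3$.

Put

$$P=\sum_{i=1}^{n-1}(|v_i|+|v_{i+1}|)^2(Dv)_i^2.$$

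Since $|\hat G|\le C\delta$, (A.3) yields

$$\|s-\hat G\|\le C\|\hat G\|^3+C\delta\sqrt P,\qquad \|\hat G\|^2\le CU.\tag{A.15}$$

**Step 2: a differentiated energy.** Let $a$, $a^+$, $\hat a$ and $\check a$ be the edgewise averages of $\sigma'(q(\cdot))$ along the segments $[x^{k-1},x]$, $[x,x^+]$, $[x,y]$ and $[y,x^+]$, respectively. They lie in $[\frac12,1]$. Any two differ by at most $C\delta(|Dv|+|Dv^+|)$, and $|a-\hat a|\le C\delta|Dv|$. Moreover,

$$G^+-G=\operatorname{div}(a^+Dv^+),\quad \hat G-G=\operatorname{div}(\hat aDu),\quad G^+-\hat G=\operatorname{div}(\check aDs).$$

Define

$$H=\tfrac12\|G\|^2+\tfrac12\langle a,(Dv)^2\rangle,\qquad Q=\|\operatorname{div}(aDv)\|^2,\qquad J=P+Q.$$

Then $J\le20H$ and $\|\hat G\|^2\le CH$. We use the three relations

$$\tfrac12\|G^+\|^2-\tfrac12\|G\|^2=\langle\hat G,G^+-G\rangle+\tfrac12\|G^+-\hat G\|^2-\tfrac12\|\hat G-G\|^2,$$

$$\langle s,G^+-G\rangle=-\tfrac12\langle a^+,(Dv^+)^2-(Du)^2+(Ds)^2\rangle,$$

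$$\|G^+-\hat G\|^2\le\langle\check a,(Ds)^2\rangle.$$

With $K=\|Dv\|^2-\|Du\|^2$, they give

$$H^+-H\le-\tfrac12\|\hat G-G\|^2-\tfrac14K+C\delta\big(\|Dv\|_3^3+\|Dv^+\|_3^3\big)+\|s-\hat G\|\sqrt{Q^+}.\tag{A.16}$$

The cubic terms in (A.16) bound $\frac12\langle a^+-a,(Du)^2\rangle+\frac12\langle\check a-a^+,(Ds)^2\rangle$.

**Step 3: the negative terms control $J$.** Averaging the first bound in (A.1) between $v_i$ and $v_{i+1}$ shows that

$$(Du)_i=\vartheta_i(Dv)_i,\qquad 0\le\vartheta_i\le1-c(|v_i|+|v_{i+1}|)^2.$$

Hence $K\ge cP$ and $K\ge\|Dv-Du\|^2$. Also,

$$\operatorname{div}(aDv)=\hat G-G+\operatorname{div}\big(a(Dv-Du)+(a-\hat a)Du\big),$$

and $\|(a-\hat a)Du\|^2\le C\|Dv\|_4^4\le CP$. Therefore

$$J\le C\big(\|\hat G-G\|^2+K\big).\tag{A.17}$$

**Step 4: $J$ controls the cubic terms.** Let $w=aDv$. Summation by parts gives

$$\begin{aligned}
\tfrac14\|Dv\|_3^3\le\langle Dv,w|w|\rangle&\le\sum_{i=1}^n|v_i|\,(|w_i|+|w_{i-1}|)\,|w_i-w_{i-1}|\\
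&\le C\sqrt{PQ}\le CJ.
\end{aligned}\tag{A.18}$$

Here the friction, which supplies $P$, combines with the look-ahead damping, which supplies $Q$.

By (A.15)–(A.18), there is a constant $c_2\in(0,1/20]$, independent of $\delta$, such that

$$H^+-H\le-c_2J+C\delta(J+J^+)+C\|\hat G\|^3\sqrt{J^+}.$$

Fixing $\delta$ small and applying Young's inequality, we obtain

$$H^+-\tfrac{c_2}2J^+\le H-\tfrac{c_2}2J+C\|\hat G\|^6.\tag{A.19}$$

**Step 5: induction.** Suppose that $x^j\in\mathcal C_\delta$ and $H_j\le3H_0$ for all $j\le k$. For small $\mu$ this holds when $k=0$.

By (A.15), $\|\hat G^j\|^6\le CH_j^2U_j$. Summing (A.19) and using (A.7), $J_0=0$ and $J\le20H$, we get

$$H_{k+1}\le2H_0+CH_0^2f(x^0).$$

We have $H_0\le\frac12\|\operatorname{div}q(x^0)\|^2$ and $f(x^0)\le\frac12\|q(x^0)\|^2$, so $H_0f(x^0)\le\mu^4$. For small $\mu$ it follows that $H_{k+1}\le3H_0$.

By Lemma 1, $x^{k+1}\in\mathcal C_{C\delta}$, and by Theorem 1, $f(x^{k+1})\le f(x^0)$. Applying (A.14) to $\sigma(q(x^{k+1}))$ gives

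$$\|q(x^{k+1})\|_\infty^2\le C\sqrt{f(x^0)H_0}\le C\mu^2.$$

For small $\mu$ the right side is at most $\delta^2$, which closes the induction. ∎

### A.6 Proof of Theorem 4

Write $q^k=q(x^k)$. From (7),

$$\|q^0\|^2=\delta^2n/2,\qquad \|\operatorname{div}q^0\|_\infty\le\pi\delta/n,\qquad f(x^0)\le\delta^2n/4.$$

Thus $\mu\le C\delta$. By Theorem 3, the iterates of every schedule lie in $\mathcal C_{C\delta}\subset\mathcal C_{\delta_0}$.

**Proof of (a).** If $f(x^k)\le\frac12f(x^0)$, then (2) gives $0.99\|q^k\|^2\le\frac12\|q^0\|^2$, so $\|q^k\|\le\frac34\|q^0\|$. Hence

$$\tfrac14\|q^0\|^2\le\langle q^0,q^0-q^k\rangle=\langle\operatorname{div}q^0,x^k-x^0\rangle\le\frac{\pi\delta}n\|x^k-x^0\|_1,$$

and therefore

$$\|x^k-x^0\|_1\ge c\,\delta n^2.\tag{A.20}$$

Hölder's inequality and Theorem 1(b) give

$$\|x^k-x^0\|_1\le Cn^{3/4}k^{3/4}(\delta^2n)^{1/4}=C\delta^{1/2}nk^{3/4},$$

so $k\ge c\,\delta^{2/3}n^{4/3}$. Theorem 1(a) similarly gives $\|x^k-x^0\|_1\le C\delta nk$, so $k\ge cn$.

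**Proof of (b).** Apply Theorem 2 on $\mathcal C_{C\delta}$ with a point $x^*$ such that $q(x^*)=0$. The second Laplacian eigenvalue of the unweighted path is $4\sin^2(\pi/(2n))$, so (6) gives $\lambda\asymp n^{-2}$. Hence $T\le CN$.

**Proof of (c).** Theorem 1(c) gives $\|x^k-x^0\|_1\le C\delta n\sqrt k$. Together with (A.20), this yields $k\ge cn^2$. ∎
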